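# Generalised Rabin synthesis beyond index one

Claude

*Autonomous unpublished manuscript*

Generalised Rabin(1) synthesis (Ehlers, 2010) turns a specification

$$(a_1 \wedge \ldots \wedge a_{n_a}) \rightarrow (g_1 \wedge \ldots \wedge g_{n_g})$$

whose conjuncts have Rabin index one into a five-colour parity game, by running a small control structure next to the automata for the conjuncts. We allow arbitrary deterministic parity automata as conjuncts. Suppose that every sub-specification with at most five conjuncts is recognised by some deterministic parity automaton with colours $0,\ldots,4$. We show that a control structure with these colours and at most $(n_a+1)^2(n_g+1)^2$ states can then be computed, as a circuit, in time polynomial in the *sum* of the sizes of the automata. The state bound is optimal up to a constant factor, and the construction extends to every fixed number of colours. For an unrestricted number of colours, we prove a gap theorem. In every class of specifications that is closed under deleting conjuncts, either $n$ conjuncts require at least $2^{\lfloor n/3\rfloor}$ control states in the worst case, or control structures with polynomially many states can be computed in polynomial time.

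## 1 Introduction

Specifications of reactive systems usually consist of many small assumptions and guarantees. The generalised reactivity(1) approach of Piterman et al. (2006) exploits this form. Each conjunct has its own deterministic Büchi automaton, and the synthesis game consists of these automata and two counters. Although the game may have exponentially many states, a description of it can be written down in polynomial time and handed to a symbolic solver.

Ehlers (2010) extended the approach to conjuncts of Rabin index one. His *control structure* has $O((n_a+1)(n_g+1))$ states and yields a parity automaton with five colours. He also showed that, unless P = NP, no such construction covers all specifications with conjuncts of index two. This excludes strong fairness properties $GFp \to GFq$. The negative result does not say, however, *which* specifications with such conjuncts are out of reach.

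Later work offers two general ways to obtain a control structure. The first uses the Zielonka tree of the acceptance condition (Zielonka, 1998; Dziembowski et al., 1997), on which recent game solvers are also based (Hausmann et al., 2024, 2026). It ignores the transition structures, and so needs $n!$ states for $n$ strong fairness guarantees, however closely they are related. The second is the *alternating cycle decomposition* of Casares et al. (2021, 2024); see also Casares and Mascle (2024). It is optimal, but it is computed on the explicit product of all automata, which can be exponentially large. The minimisation procedures of Ehlers (2025) and Casares et al. (2026) likewise start from an explicit automaton for the whole language.

We therefore ask for which specifications a small control structure can be found without building the product. For classes of specifications that are closed under deleting conjuncts, as the generalised Rabin(1) class is, this paper gives a complete answer. The conjuncts may be any deterministic parity automata. Let $n=n_a+n_g$.

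- If all sub-specifications with at most $d$ conjuncts can be recognised using one interval of $d$ colours, then the whole specification has a control structure with the same colours and at most $n^{d-1}$ states (Theorem 1).
- If all sub-specifications with at most $3r$ conjuncts have control structures with fewer than $2^r$ states, then the whole specification has one with at most $(2^rn^7)^{r-1}$ states. The number of colours is unrestricted here (Theorem 2).

For fixed $d$ or $r$, the control structure is computed in polynomial time. Thus, whenever such a class admits a constant number of colours at all, it admits an efficient construction of Ehlers' kind, with no extra colour.

Our construction is the alternating cycle decomposition, with the cycles of the product replaced by consistent families of cycles in products of a few automata. The tree, its round-robin traversal and the disjointness argument of Lemma 5 come from Casares et al. (2021, 2024). The link between colours and chains of cycles is due to Wagner (1979), and the idea of local consistency comes from constraint satisfaction (Mackworth, 1977; Freuder, 1978). To our knowledge, the relaxed decomposition and the two local-to-global theorems are new.

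Section 2 fixes the notation. Section 3 introduces the relaxed cycles, from which Section 4 builds the parity game. Section 5 drops the bound on the number of colours. Section 6 recovers generalised Rabin(1) synthesis, gives examples beyond it and proves a matching lower bound. Section 7 concludes.

## 2 Preliminaries

**Parity automata** All automata are deterministic and complete, over a common finite alphabet $\Sigma$. A run of a parity automaton is accepting if the highest colour that it sees infinitely often is even. A one-pair Rabin automaton is a parity automaton with colours $1,2,3$. A one-pair Streett automaton is a parity automaton with colours $0,1,2$, and its language has Rabin index at most two. Any Rabin automaton can be converted to a parity automaton with a blow-up that depends only on its number of pairs (see Grädel et al., 2002).

**Specifications** A specification $\psi$ has a set $I$ of $n\geq 1$ conjuncts, of which $n_a$ are assumptions and $n_g$ are guarantees. Conjunct $i$ is a parity automaton with state set $Q_i$ and colours on its states. A word satisfies $\psi$ if some assumption rejects it or all guarantees accept it. We write $|\psi|$ for the total size of the automata, given by their transition tables, and set $Q=\prod_{i\in I}Q_i$.

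For $U\subseteq I$, the *sub-specification* $\psi_U$ keeps only the conjuncts in $U$. By $P_U$ we denote the reachable part of the parallel composition of their transition structures. The projection of a tuple $q$ to $U$ is written $q|_U$, and likewise for sets of tuples.

**Loops** A *loop* of $P_U$ is the set of states of a closed walk of positive length. It *satisfies* $i\in U$ if the highest colour on its projection to $Q_i$ is even, and *violates* $i$ otherwise. Its *verdict* is *accepting* if it violates an assumption in $U$ or satisfies all guarantees in $U$, and *rejecting* otherwise. A word satisfies $\psi_U$ if and only if the states that its run in $P_U$ visits infinitely often form an accepting loop.

**Control structures** Consider a finite set $M$, an element $m_0\in M$ and a function

$$\eta:Q\times M\times\Sigma\to M\times\mathbb N_0 .$$

They define a parity automaton on $Q\times M$. The first component runs the conjuncts in parallel, while $\eta$ supplies the next element of $M$ and the colour of the transition. We call $(M,m_0,\eta)$ a *control structure for* $\psi$ if this automaton accepts exactly the words that satisfy $\psi$. Moving the colours to the states multiplies $|M|$ by at most the number of colours.

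The least possible $|M|$ is denoted by $\kappa(\psi)$. Every parity automaton for $\psi$ is a control structure that ignores its first argument. To *compute* a control structure means to output $m_0$ and a Boolean circuit for $\eta$.

**Parity games** If $\Sigma$ is split into inputs and outputs, a parity automaton for $\psi$ induces a parity game whose winning strategies for the system are the implementations of $\psi$. For a fixed number of colours, the game can be solved in time polynomial in its size (see Grädel et al., 2002).

## 3 Approximating the loops of the product

Fix a *width* $c\geq1$. A set $U\subseteq I$ is *small* if $1\leq|U|\leq c$. The structures $P_U$ for all small $U$ can be built in time $|\psi|^{O(c)}$.

### 3.1 Local loops

A *local loop* is a family $X=(X_U)$ indexed by the small sets, such that

- each $X_U$ is a loop of $P_U$, and
- for $i\in U$, the projection of $X_U$ to $Q_i$ equals $X_i:=X_{\{i\}}$.

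It satisfies or violates $i$ as $X_i$ does, and this determines its verdict for $\psi$. Inclusion and union are taken componentwise. We say that $X$ *contains* $q\in Q$ if $q|_U\in X_U$ for every small $U$.

A local loop need not come from a loop of $P_I$. The following properties will nevertheless be enough.

**Lemma 1.**

1. *The projections of a loop of $P_I$ form a local loop with the same verdict.*
2. *If local loops $X$ and $Y$ contain a common $q$, then $X\cup Y$ is a local loop. It satisfies every conjunct that both satisfy and violates every conjunct that both violate.*
3. *Every local loop $X$ has a* witness*: a conjunct $i$ such that, for every small $U$ with $i\in U$, the verdict of $X_U$ for $\psi_U$ is the verdict of $X$ for $\psi$.*

*Proof.* Closed walks project to closed walks, which gives (1). For (2), concatenate closed walks at $q|_U$. The highest colour on $X_i\cup Y_i$ is the highest colour on one of the two sets.

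For (3), note that $X_U$ and $X$ agree on every conjunct in $U$. If $X$ violates an assumption, take that assumption. If $X$ satisfies all guarantees, take any conjunct. Otherwise $X$ satisfies all assumptions and violates a guarantee, and we take that guarantee. □

**Lemma 2.** *Let $q\in Q$, disjoint sets $S,V\subseteq I$ and, for every small $U$, a set $W_U$ of states of $P_U$ be given. Consider the local loops $X\subseteq W$ that contain $q$, satisfy all conjuncts in $S$ and violate all conjuncts in $V$. In time $|\psi|^{O(c)}$, one can find a greatest one or determine that there is none.*

*Proof.* We combine consistency propagation with the pruning familiar from Streett emptiness checks (Emerson and Lei, 1987). Apply the following rules until some set is empty or nothing changes.

- Replace $W_U$ by the union of all loops inside $W_U$ that pass through $q|_U$. This is a strongly connected component or the empty set.
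- For $i\in U$, delete from $W_U$ the states whose $i$th component is not in $W_i$. Delete from $W_i$ the states that are not the $i$th component of a state in $W_U$.
- If the highest colour on $W_i$ is odd and $i\in S$, or even and $i\in V$, delete the states of this colour from $W_i$.

Each rule preserves $X\subseteq W$ for every $X$ under consideration. For the last rule, this holds because a deleted state in $X_i$ would carry the highest colour of $X_i$. So if a set becomes empty, there is no such $X$. Otherwise the final $W$ is itself a local loop of the required kind. There are only $|\psi|^{O(c)}$ states to delete. □

### 3.2 The forest of local loops

We arrange the local loops in a forest. Its roots are the maximal local loops. The children of a node $X$ are the maximal local loops among those that are included in $X$ and have the opposite verdict. A local loop may occur at several nodes, which we keep distinct. Siblings are ordered lexicographically by their encodings as bit vectors.

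The forest is never built in full. For $q\in Q$, let $T_q$ consist of the nodes that contain $q$. This set is closed under taking ancestors, and by Lemma 1(2) it has at most one root. Hence $T_q$ is empty or a tree. Let $s=\sum_i|Q_i|$.

**Lemma 3.** *In $T_q$, an accepting node has at most $n_g$ children and a rejecting node has at most $n_a+1$. No node has more than $n$ children, and every node has depth less than $s$. The root, and the children of any given node, can be computed in time $|\psi|^{O(c)}$.*

*Proof.* Lemma 2 with $S=V=\emptyset$ gives the root. For a node $X$, we use the lemma to compute the following *candidates*, where they exist. Each is the greatest local loop inside $X$ that contains $q$ and has the stated property.

- If $X$ is accepting, there is one candidate for each guarantee $j$. It satisfies all assumptions and violates $j$.
- If $X$ is rejecting, there is one candidate for each assumption $i$, which violates $i$. One more candidate satisfies all guarantees.

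All candidates have the verdict opposite to that of $X$. Every local loop inside $X$ that has this verdict and contains $q$ is included in a candidate. So the children of $X$ in $T_q$ are the maximal candidates.

If a rejecting node exists, then $n_g\geq1$ and thus $n_a+1\leq n$. Finally, a child differs from its parent in some component $X_i$, so $\sum_i|X_i|$ strictly decreases along each branch. □

## 4 Building the parity game from local loops

Fix a *top colour* $t$. Give each root the colour $t$ or $t-1$, choosing the even one for accepting roots and the odd one for rejecting roots. Give every other node the colour of its parent minus one. A node then has an even colour exactly when it is accepting. For the moment we permit negative colours.

Let $L\geq1$ be an upper bound on the number of leaves of all trees $T_q$. We take $M=\{1,\ldots,L\}$ and $m_0=1$. The pair $(q,m)$ stands for the $m$th leaf of $T_q$ from the left. The value $\eta(q,m,x)$ is defined as follows.

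- Let $q'$ be the successor of $q$ under the letter $x$, and let $\beta$ be the branch of $T_q$ that ends in its $m$th leaf. The *pivot* is the deepest node of $\beta$ that contains $q'$.
- If $\beta$ or the pivot does not exist, return $(1,t)$.
- Otherwise, let $X$ be the pivot. The transition gets the colour of $X$, and the new leaf of $T_{q'}$ is chosen as follows:
  - If $X$ has no child in $T_{q'}$, choose $X$.
  - Otherwise, take the child of $X$ in $T_{q'}$ that comes next, in cyclic order, after the child of $X$ on $\beta$. If $\beta$ ends in $X$, take the first child of $X$ in $T_{q'}$. Choose the leftmost leaf of $T_{q'}$ in the subtree of this child.

Evaluating $\eta$ requires only $T_q$ and $T_{q'}$, each of which has at most $sL$ nodes. By Lemma 3 and the standard translation of algorithms into circuits, a circuit for $\eta$ can be computed in time polynomial in $L\cdot|\psi|^{c}$.

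### 4.1 Correctness of the construction

**Lemma 4.** *For every width $c\geq1$, the resulting parity automaton accepts exactly the words that satisfy $\psi$.*

*Proof.* Fix a word. Let $Z$ be the loop of $P_I$ that its run visits infinitely often. We also view $Z$ as a local loop, by Lemma 1(1). Consider a suffix of the run that stays in $Z$. For each state $q$ on it, $Z$ is included in the root of $T_q$. Hence every step has a pivot.

Let $\ell$ be the least depth at which pivots occur infinitely often. A step does not change the part of the branch from the root to the pivot. So from some point on, all branches pass through the same node $X$ of depth $\ell$, and all pivots lie in its subtree. It follows that $Z\subseteq X$, and that the colour of $X$ is the highest one seen infinitely often. It remains to show that $Z$ and $X$ have the same verdict.

Suppose that they do not. Then $Z\subseteq Y$ for some child $Y$ of $X$, and $Y$ belongs to $T_q$ for all $q\in Z$. In particular, the branch always continues from $X$ to one of its children. This child is unchanged when the pivot lies below $X$. When the pivot is $X$, it advances in the cyclic order without skipping $Y$. It therefore becomes $Y$ at some point. Since $Y$ contains all later states, $X$ is never the pivot again. This contradicts the choice of $\ell$. □

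### 4.2 The number of colours

We now relate the forest to arbitrary control structures for sub-specifications. Fix a control structure for $\psi_U$, and let $\mathcal B$ be the reachable part of its parity automaton. For a loop $X$ of $P_U$, let $\mathcal B[X]$ be the subgraph of $\mathcal B$ induced by the states whose first component is in $X$. An *$X$-component* is a bottom strongly connected component of $\mathcal B[X]$, together with its transitions. One exists because the states of $P_U$ are reachable.

**Lemma 5.**

1. *Every $X$-component projects onto $X$. Its highest colour is even if and only if $X$ is accepting.*
2. *If $Y\subseteq X$ are loops, every $X$-component includes a $Y$-component.*
3. *If loops $Y$ and $Y'$ have the same verdict and $Y\cup Y'$ is a loop with the opposite verdict, then no $Y$-component shares a state with a $Y'$-component.*

*Proof.* (1) Take a state of the component. Every walk inside $X$ that starts at its first entry lifts to $\mathcal B[X]$, and the lifted walk cannot leave the component. So the component has a transition and projects onto $X$. Some run takes exactly its transitions infinitely often, and this run is accepting if and only if $X$ is.

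(2) Start at a state of the $X$-component that lies over $Y$, and follow $\mathcal B[Y]$ into a bottom component. No transition of $\mathcal B[Y]$ leaves the $X$-component.

(3) Otherwise some run takes exactly the transitions of the two components infinitely often. By (1), its highest recurring colour gives it the verdict of $Y$. But in $P_U$ it visits exactly $Y\cup Y'$ infinitely often, a contradiction. □

Let $K=\{t-d+1,\ldots,t\}\subseteq\mathbb N_0$ be an interval of $d\geq1$ colours. A *$K$-chain* in $P_U$ is a sequence of loops $X^1\supseteq\ldots\supseteq X^d$ in which $X^\ell$ is accepting exactly when $t-\ell$ is even.

**Lemma 6.**

1. *If $P_U$ has a $K$-chain, then $\psi_U$ has no control structure with colours in $K$.*
2. *If some node of the forest has a colour outside $K$, then there is a set $V$ of at most $d$ conjuncts such that $P_U$ has a $K$-chain for every small $U\supseteq V$.*

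*Proof.* (1) Lemma 5 gives nested components for $X^1,\ldots,X^d$. Their highest colours alternate in parity and hence strictly decrease. If all of them lie in $K$, the first must be $t$. However, it has the parity of $t-1$.

(2) The branch to such a node has $d$ consecutive nodes with the colours $t-1,\ldots,t-d$. Let $V$ contain a witness for each of them. For small $U\supseteq V$, the members of these $d$ families with index $U$ form a $K$-chain. □

For width $c=n$, Lemmas 4 and 6 give Wagner's criterion: $\psi$ is recognised with colours in $K$ if and only if $P_I$ has no $K$-chain. For general widths, they give our first main result.

**Theorem 1.** *Let $K$ be an interval of $d$ colours, and let $c\geq1$. Assume that every set of at most $d$ conjuncts of $\psi$ is included in a set $U$ of at most $c$ conjuncts for which $\psi_U$ is recognised by a deterministic parity automaton with colours in $K$.*

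*Then $\psi$ has a control structure with colours in $K$ and at most $n^{d-1}$ states, which can be computed in time $|\psi|^{O(c+d)}$. For $K=\{0,\ldots,2h\}$, the number of states is also at most $\big((n_a+1)(n_g+1)\big)^h$.*

*Proof.* Use the construction with width $c$ and top colour $\max K$. By Lemma 6, all colours lie in $K$, so a branch has at most $d-1$ inner nodes. For $K=\{0,\ldots,2h\}$, at most $h$ of these are accepting and at most $h$ are rejecting. Lemma 3 now gives both bounds on the number of leaves, and hence the running time. Lemma 4 gives correctness. □

For fixed $c$ and $K$, the hypothesis can be tested in polynomial time. For each small $U$, explore the trees of $\psi_U$ with width $|U|$ down to depth $d$, and look for a colour outside $K$. By Lemmas 4 and 6, one occurs exactly when $\psi_U$ cannot be recognised with colours in $K$.

The choice $c=n$ shows that any parity automaton for $\psi$ with colours in $K$ implies the *existence* of a control structure with at most $n^{d-1}$ states. This much also follows from the alternating cycle decomposition. The choice $c=d$ gives the efficient version.

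**Corollary 1.** *Let $K$ be a fixed interval of colours, and let $\mathcal C$ be a class of specifications that is closed under deleting conjuncts. The following are equivalent.*

1. *Every member of $\mathcal C$ is recognised by a deterministic parity automaton with colours in $K$.*
2. *For the members of $\mathcal C$, control structures with colours in $K$ and a number of states polynomial in $n$ can be computed in time polynomial in $|\psi|$.*

*In this case, synthesis for $\mathcal C$ takes time polynomial in $|\psi|$ and the number of reachable states of the product.*

## 5 On control structures with an unbounded number of colours

A bound on the colours is not necessary for a small control structure. For example, the parity condition over the letters $0,\ldots,2n$ is the conjunction of the guarantees $GF(x=2i-1)\to GF(x\geq2i)$ for $1\leq i\leq n$. One control state suffices for each of its sub-specifications. The construction of Section 4 covers such cases as well.

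**Theorem 2.** *Let $r\geq1$, and assume that $\kappa(\psi_U)<2^r$ for every set $U$ of at most $3r$ conjuncts. Then $\psi$ has a control structure with at most $(2^rn^7)^{r-1}$ states. For fixed $r$, it can be computed in time polynomial in $|\psi|$.*

The state bound depends neither on the sizes of the conjuncts nor on their indices. In the spirit of the lemma of Sauer (1972) and Shelah (1972), we show that a tree with too many leaves forces a few conjuncts to need exponentially many states.

Let $c=3r$, and fix a non-empty tree $T_q$. If $Y$ and $Y'$ are distinct children of $X$ in $T_q$, then $Y\cup Y'$ is a local loop inside $X$ that strictly includes $Y$. By the maximality of $Y$, it has the verdict of $X$.

A *separator* for $Y$ and $Y'$ is a triple of witnesses for $Y$, $Y'$ and $Y\cup Y'$. A set $U\subseteq I$ *separates* $Y$ and $Y'$ if it contains all entries of a separator. Working upwards from the leaves, define $v_U(X)$ as the maximum of

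- the number $1$,
- the values $v_U(Y)$ of the children $Y$ of $X$, and
- the sums $v_U(Y)+v_U(Y')$ over distinct children $Y,Y'$ that $U$ separates.

This value does not decrease when $U$ grows or when $X$ is replaced by an ancestor.

**Lemma 7.** *For every small $U$ and every node $X$ of $T_q$, we have $v_U(X)\leq\kappa(\psi_U)$.*

*Proof.* Fix a control structure for $\psi_U$. We show by induction from the leaves that every $X_U$-component has at least $v_U(X)$ states with first entry $q|_U$. It has one by Lemma 5(1). By Lemma 5(2), it includes a $Y_U$-component for every child $Y$ of $X$. If $U$ separates $Y$ and $Y'$, then $Y_U$ and $Y'_U$ have the same verdict and their union has the opposite one. Their components are then disjoint by Lemma 5(3), so the numbers of states add up. □

*Proof of Theorem 2.* By Lemma 7, $v_U(X)<2^r$ for all small $U$ and all nodes $X$. Put $B=2^rn^7$. We show that $T_q$ has at most $B^{r-1}$ leaves.

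*Step 1: each branch has few branching nodes.* Call a node *branching* if it has at least two children in $T_q$. Fix a branch. At each branching node on it, choose a separator for the child on the branch and one of its siblings. Suppose that the same triple is chosen $e$ times, and let $U$ be its set of entries. Going up the branch, $v_U$ grows by at least one at each of these nodes. Hence $e+1<2^r$.

There are $n^3$ triples, so the branch has fewer than $2^rn^3$ branching nodes. Define the *rank* of a node as the number of its proper ancestors that are branching. There are at most $2^rn^3$ ranks. Branching nodes of equal rank form an *antichain*, that is, none is a proper ancestor of another.

*Step 2: doubling.* Let $A$ be an antichain with $|A|\geq2$, and assume that $v_U\geq z$ on $A$. We claim that there are a set $U'\supseteq U$ with $|U'|\leq|U|+3$ and an antichain $A'$ with $|A'|\geq|A|/B$ such that $v_{U'}\geq2z$ on $A'$.

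Call a node a *fork* if the subtrees of at least two of its children meet $A$. Let $f\geq1$ be the number of forks. The paths from the root to $A$ form a tree with leaf set $A$ and at most $n$ children per node. Therefore

$$|A|\leq1+f(n-1)\leq fn .$$

At each fork, choose a separator for two children whose subtrees meet $A$. At least $f/(2^rn^3\cdot n^3)\geq|A|/B$ forks have the same rank and the same separator. Let $A'$ consist of these forks, and obtain $U'$ by adding the entries of the separator to $U$. At each fork in $A'$, the two chosen children are separated by $U'$, and $v_{U'}\geq z$ on both. This proves the claim.

*Step 3: iteration.* Suppose that there are more than $B^{r-1}$ leaves. Start with the set of all leaves, $U=\emptyset$ and $z=1$. After $k\leq r-1$ applications of Step 2, the antichain has more than $B^{r-1-k}\geq1$ elements. So Step 2 can be applied $r$ times. This yields a node $X$ and a small set $U$ with $v_U(X)\geq2^r$, a contradiction.

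We can thus use the construction of Section 4 with $L=B^{r-1}$. With top colour $s$, all colours are non-negative by Lemma 3. □

**Corollary 2.** *Let $\mathcal C$ be a non-empty class of specifications that is closed under deleting conjuncts. Let $F(n)$ be the supremum of $\kappa(\psi)$ over its members with at most $n$ conjuncts. Exactly one of the following holds.*

1. *$F(n)\geq2^{\lfloor n/3\rfloor}$ for all $n$.*
2. *$F$ is bounded by a polynomial. Moreover, for the members of $\mathcal C$, control structures with a number of states polynomial in $n$ can be computed in time polynomial in $|\psi|$.*

*Proof.* The two cases exclude each other. If the first fails at $n$, then $r=\lfloor n/3\rfloor$ satisfies $1\leq F(3r)\leq F(n)<2^r$. So $r\geq1$, and Theorem 2 applies with this $r$ throughout $\mathcal C$. □

## 6 On the specifications covered by the construction

### 6.1 Generalised Rabin(1) specifications

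Let all conjuncts have colours in $\{1,2,3\}$, and let $n_a,n_g\geq1$. We check that the construction recovers Ehlers' theorem, already with width one.

Suppose that $Y\subseteq X$, where $X$ satisfies a conjunct $i$ and $Y$ violates it. Then $Y_i$ has only the colour $1$, so all local loops inside $Y$ violate $i$. This has the following consequences in $T_q$.

1. If a child of a rejecting node violates an assumption, it is a leaf.
2. Call a rejecting node *final* if it is included in a local loop that satisfies all guarantees. All children of a final node violate an assumption. Its subtree therefore has at most $n_a$ leaves.
3. Any rejecting node has at most $n_a$ children that violate an assumption, and at most one other child. The latter satisfies all guarantees, so its at most $n_g$ children are final.
4. If the root is accepting and has children, consider the greatest local loop that contains $q$ and satisfies all assumptions. It includes all children of the root. If it is rejecting, it is the only child. Otherwise it satisfies all guarantees, and all children are final.

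Hence $T_q$ has at most $n_a(n_g+1)$ leaves, and each branch has at most two rejecting nodes. With top colour $4$, only the colours $0,\ldots,4$ occur.

### 6.2 Strong fairness

Consider a server with $n$ ports. In each cycle, the input names a requested port, and the output names at most two ports that are offline. The guarantees are

$$g_i=GF(\text{port } i\text{ is requested})\to GF(\text{port } i\text{ is online}).$$

The automaton for $g_i$ stores the colour of the last letter. This colour is $2$ if port $i$ is online, $1$ if it is offline and requested, and $0$ otherwise. The Zielonka tree for a conjunction of $n$ Streett pairs has $n!$ leaves.

However, no sub-specification has a $\{0,\ldots,4\}$-chain. Such a chain would have three rejecting loops, with accepting loops between them. If $g_i$ is violated by a loop and satisfied by a smaller one, it has only the colour $0$ from there on. The three rejecting loops would thus violate three different guarantees. Three ports would then be offline throughout the innermost loop, which is impossible. So Theorem 1 applies with five colours and $c=5$.

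### 6.3 A matching lower bound

**Theorem 3.** *For all $h\geq1$ and $u,v\geq2$, there is a specification with $n_g=hu$ guarantees and $n_a=hv$ assumptions, all of them three-state automata with colours $0,1,2$, such that every sub-specification is recognised with colours $0,\ldots,2h$, and*

$$\kappa(\psi)\geq(uv)^h=\left(n_an_g/h^2\right)^h .$$

*Proof.* The letters are $\#$ and the sequences $(x_1,y_1,\ldots,x_k,y_k)$ with $1\leq k\leq h$, $x_j\in\{1,\ldots,u\}$ and $y_j\in\{1,\ldots,v\}$. We call $k$ the *level* of the letter.

Each automaton starts in state $0$ and stores the colour of the last letter. For $1\leq j\leq h$ and $1\leq x\leq u$, the guarantee $g_{j,x}$ assigns

- colour $0$ to $\#$ and to the letters of level greater than $j$ with $x_j=x$,
- colour $1$ to the letters of level $j$ with $x_j=x$, and
- colour $2$ to all other letters.

The assumptions $a_{j,y}$ are defined in the same way, using $y_j$.

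With a loop $X$ of $P_U$, associate the set $S(X)$ of letters other than $\#$ whose vector of colours is a state of $X$. If $S(X)$ is empty, $X$ violates nothing. Otherwise, let the *level* of $X$ be the least level in $S(X)$. Then $X$ violates $g_{j,x}\in U$ if and only if its level is $j$ and all letters in $S(X)$ have $x_j=x$. The corresponding statement holds for the assumptions.

*Colours.* Let $X\supseteq X'\supseteq X''$ be rejecting, accepting and rejecting, respectively. Suppose that $X$ and $X''$ have the same level. Then $X'$ has this level too, and it violates the guarantee that $X$ violates. Being accepting, $X'$ also violates an assumption. So does $X''$, a contradiction. The $h+1$ rejecting loops of a $\{0,\ldots,2h\}$-chain would therefore have strictly increasing levels. As there are only $h$ levels, no such chain exists, and Wagner's criterion applies.

*States.* For a prefix $\sigma$ of a letter of level $h$, let $X_\sigma$ consist of the colour vectors of $\#$ and of all letters that begin with $\sigma$. This is a loop of $P_I$ through the zero vector, and it shrinks as $\sigma$ is extended. Let $\sigma$ and $\sigma'$ be non-empty prefixes of equal length that differ only in their last entry.

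- If their length is odd, $X_\sigma$ and $X_{\sigma'}$ violate a guarantee and no assumption. Their union violates no guarantee.
- If their length is even, both violate an assumption. Their union violates a guarantee and no assumption.

Applying Lemma 5 along the tree of prefixes, we find $(uv)^h$ pairwise disjoint components in the automaton of any control structure. Each has a state over the zero vector, so $|M|\geq(uv)^h$. □

For fixed $h$, the bound $((n_a+1)(n_g+1))^h$ of Theorem 1 is thus optimal up to a constant factor, even among control structures with more colours. Taking $u=v=2$ and letting $h$ grow shows that the class of *all* specifications with conjuncts of Rabin index at most two falls under the first case of Corollary 2. This is in line with Ehlers' negative result.

## 7 Conclusion

Rabin index one is one way to keep the index of all sub-specifications bounded, and we have shown that any such bound suffices for an efficient reduction to parity games. For conjuncts given as deterministic parity automata and classes closed under deleting conjuncts, one construction, run with a suitable constant width, yields polynomial control structures in polynomial time whenever they exist.

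Some limitations remain. Solving the game still takes time that depends on the reachable product. The control structure is given as a circuit, and we have no bound on its size as a binary decision diagram. We also leave open whether polynomial time can be achieved when only the whole specification is known to have a small index.
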